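\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algpseudocode}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\nr}[1]{\left\|#1\right\|}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{A short convergence proof for the symmetric power iteration\\ with dynamic momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem of Austin, Pollock and
Zhu for the power iteration with dynamic momentum. The theorem concerns a real symmetric
matrix with a strictly dominant eigenvalue, and an initial vector that is not orthogonal
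to the dominant eigenvector. We observe that the iteration polynomial is affine in each
momentum parameter, and is therefore an average of products of Chebyshev polynomials.
Convergence then follows from one inequality for these polynomials. The argument needs
no augmented matrices and no genericity assumption on the parameters, and it yields an
explicit worst-case error bound of order $1/k$ after $k$ steps. Separately, we prove an
accelerated rate under the additional hypothesis that the parameters eventually stay
close to the optimal static value.
\end{abstract}

\section{Introduction}\label{sec:intro}

The power iteration approximates the dominant eigenvector of a matrix $A$ at the cost of
one matrix-vector product per step. It is slow when the two leading eigenvalues
$\lambda_1$ and $\lambda_2$ are close in magnitude. An inexpensive remedy, proposed in
\cite{XHDMR18} and modeled on Polyak's heavy ball method \cite{polyak64}, is to subtract
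a multiple of the previous iterate:
\begin{align}\label{eqn:mom}
u_{k+1} = Ax_k - \beta_k h_k^{-1}x_{k-1}, \qquad
h_{k+1} = \nr{u_{k+1}}, \qquad x_{k+1} = h_{k+1}^{-1}u_{k+1}.
\end{align}
Here $x_0$ is a unit vector, and we take the first step to be $u_1 = Ax_0$.
The best constant parameter is $\lambda_2^2/4$, which is rarely known in advance.
In \cite{RJRH22} it is estimated in a preliminary deflation phase. The dynamic method of
Austin, Pollock and Zhu \cite{APZ24} instead recomputes $\beta_k$ at every step, from
the Rayleigh quotient and the observed decay of the residual.

The main theorem of that paper, \cite[theorem 3.1]{APZ24}, makes three assertions for
symmetric $A$ with $|\lambda_1|>|\lambda_2|$: every $\beta_k$ is less than
$\lambda_1^2/4$, the iterates have a certain expansion in eigenvectors of
$2n\times 2n$ augmented matrices, and the method converges to the dominant eigenpair.
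Convergence is deduced there from the expansion. The argument uses the spectra of the
augmented matrices, a three-case estimate of how their real or complex eigenvalues move
with $\beta_k$, and the generic assumption that $4\beta_k$ is never the square of an
eigenvalue of $A$. It ends by comparing the terms of the expansion one at a time.
This last step is delicate, since the number of terms doubles at each iteration, and the
spectral gap of the augmented matrix closes as $\beta_k$ approaches $\lambda_1^2/4$.
Later work \cite{BMP25,CMP25} refers to \cite{APZ24} for the theorem, and we know of no
other proof.

In this paper we prove the theorem by convexity. Before normalization, each iterate is
an affine function of each parameter $\beta_j\in[0,\lambda_1^2/4]$, so it is enough to
understand the two endpoints. The right endpoint gives the Chebyshev recurrence, and the
left endpoint restarts it. Provided $x_0$ is not orthogonal to the dominant eigenvector,
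this shows that the angle $\theta_k$ between $x_k$ and the dominant eigenspace satisfies
\begin{align}\label{eqn:main}
\tan\theta_k \le \frac{\tan\theta_0}{1+ck}, \qquad
c = \frac{1-r}{2}, \qquad r = \left|\frac{\lambda_2}{\lambda_1}\right|.
\end{align}

The ingredients have precedents. The analysis of constant momentum by Chebyshev
polynomials is from \cite{XHDMR18}; see also \cite{BMP25}. Reducing a multi-affine
function on a box to its values at the vertices is a standard device, familiar in
control theory as the mapping theorem \cite{ZaDe63}. Askey \cite{askey71} and Szwarc
\cite{szwarc92} obtained expansions of orthogonal polynomials with nonnegative
coefficients by comparing recurrences, and expansions in products of Chebyshev
polynomials are used in \cite{PVT26} to study time-varying Hessians. Our contribution is
to apply the vertex reduction to the momentum parameters. No result from these
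references is needed in the proofs.

Subsections \ref{subsec:prelim}--\ref{subsec:alg} give the hypotheses and the algorithm.
Section \ref{sec:static} treats the constant parameter $\lambda_1^2/4$, and subsection
\ref{subsec:conv} completes the convergence proof. Subsection \ref{subsec:expansion}
verifies the expansion, so that all three assertions of \cite[theorem 3.1]{APZ24} are
covered. Subsection \ref{subsec:accel} adds a conditional result on acceleration.

\subsection{Preliminaries}\label{subsec:prelim}

We work in exact arithmetic, with the Euclidean inner product $(\cdot\,,\cdot)$ and norm
$\nr{\,\cdot\,}$.

\begin{assumption}\label{assume}
The matrix $A\in\R^{n\times n}$ is symmetric, with orthonormal eigenvectors
$\phi_1,\ldots,\phi_n$ and corresponding eigenvalues satisfying
$|\lambda_1|>|\lambda_2|\ge\cdots\ge|\lambda_n|$. The initial unit vector
$x_0=\sum_{l=1}^n a_l\phi_l$ has $a_1\ne0$.
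\end{assumption}

The condition $a_1\neq0$ is implicit in \cite{APZ24}, where the expansion divides by
$a_1$. It is also necessary, since otherwise every iterate is orthogonal to $\phi_1$.
We define $\theta_k\in[0,\pi/2]$ by $\cos\theta_k=|(x_k,\phi_1)|$, and keep $r$ and $c$
as in \eqref{eqn:main}. Thus $0<c\le1/2$ and $r=1-2c$. The Rayleigh quotient and the
residual norm are
\[
\nu_k=(Ax_k,x_k), \qquad d_k=\nr{Ax_k-\nu_kx_k}.
\]

\subsection{Reference algorithm}\label{subsec:alg}

The method under study is \cite[algorithm 3.1]{APZ24}. We let it run until the residual
vanishes, as a positive stopping tolerance only truncates the same sequence of iterates.

\begin{algorithm}[Dynamic momentum \cite{APZ24}]\label{alg:dymo}\leavevmode
\begin{algorithmic}
\State Compute $x_1$ and $x_2$ by \eqref{eqn:mom} with $\beta_0=\beta_1=0$, stopping if
$d_1=0$ or $d_2=0$
\State Set $r_2=\min\{d_2/d_1,1\}$
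\For{$k\ge2$}
\State Compute $x_{k+1}$ by \eqref{eqn:mom} with $\beta_k=\nu_k^2r_k^2/4$, stopping if
$d_{k+1}=0$
\State Set $\rho_k=\min\{d_{k+1}/d_k,1\}$ and $r_{k+1}=2\rho_k/(1+\rho_k^2)$
\EndFor
\end{algorithmic}
\end{algorithm}

The only property of the numbers $r_k$ that we will use is $0\le r_k\le1$.

\section{Background: iteration polynomials and static momentum}\label{sec:static}

We begin by removing the normalization from \eqref{eqn:mom}. Let $y_0=x_0$ and
$y_k=h_1\cdots h_{k-1}u_k$ for $k\ge1$. Then $y_1=Ay_0$, and multiplying \eqref{eqn:mom}
by $h_1\cdots h_k$ gives $y_{k+1}=Ay_k-\beta_ky_{k-1}$. Set $b_k=4\beta_k/\lambda_1^2$
and define polynomials by
\begin{align}\label{eqn:rec}
p_0(t)=1, \qquad p_1(t)=2t, \qquad p_{k+1}(t)=2t\,p_k(t)-b_k\,p_{k-1}(t).
\end{align}
Comparing the two recurrences, we have
\begin{align}\label{eqn:poly}
y_k=\left(\frac{\lambda_1}{2}\right)^k\sum_{l=1}^n a_l\,p_k(\lambda_l/\lambda_1)\,\phi_l .
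\end{align}
The task is therefore to show that $p_k$ is small on $[-r,r]$ relative to $p_k(1)$.

For the static method with parameter $\lambda_1^2/4$, every $b_k$ equals $1$. In this
case \eqref{eqn:rec} generates the Chebyshev polynomials of the second kind, which
satisfy
\[
U_m(\cos\omega)=\frac{\sin((m+1)\omega)}{\sin\omega}, \qquad U_m(1)=m+1.
\]

\begin{lemma}\label{lem:cheb}
For $m\ge0$ and $t\in[-r,r]$, we have $|U_m(t)|\le U_m(1)/(1+cm)$.
\end{lemma}

\begin{proof}
Equality holds for $m=0$. For $m\ge1$ and $t=\cos\omega$, the addition formula for the
sine gives $U_m(t)=\cos(m\omega)+t\,U_{m-1}(t)$. Since $|t|\le1-2c$, induction yields
\[
|U_m(t)|\le 1+m\,\frac{1-2c}{1+cm-c}\le 1+m\,\frac{1-c}{1+cm}=\frac{m+1}{1+cm}.
\]
In the second inequality we added $c$ to the numerator and denominator of a fraction
in $[0,1]$.
\end{proof}

\section{Dynamic momentum method}\label{sec:dymo}

\subsection{Convergence theory}\label{subsec:conv}

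The bound of lemma \ref{lem:cheb} extends, with the same constant, to parameters that
vary arbitrarily in $[0,1]$.

\begin{lemma}\label{lem:vertex}
Let $p_k$ be given by \eqref{eqn:rec}, with $b_1,\ldots,b_{k-1}\in[0,1]$. Then
\begin{align}\label{eqn:key}
p_k(1)>0, \quad\text{ and }\quad |p_k(t)|\le\frac{p_k(1)}{1+ck}
\quad\text{for all } t\in[-r,r].
\end{align}
\end{lemma}

Because the lemma holds for all such sequences, it applies to the one that
algorithm \ref{alg:dymo} produces, however that sequence depends on the iterates.

\begin{proof}
The parameter $b_j$ enters \eqref{eqn:rec} only in the step that forms $p_{j+1}$, and
the later steps are linear. Hence $p_k$ is affine in $b_j$, that is,
\[
p_k=(1-b_j)\,p_k\big|_{b_j=0}+b_j\,p_k\big|_{b_j=1}.
\]
Applying this for each $j$ writes $p_k$ as a convex combination of the polynomials
obtained with all parameters in $\{0,1\}$. Both inequalities in \eqref{eqn:key} are
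preserved by convex combinations, so we may assume that every $b_j$ is $0$ or $1$.

A zero restarts the recurrence. Indeed, if $b_j=0$ then $p_{j+1}=2t\,p_j$, and if also
$b_{j+1}=\cdots=b_{j+m-1}=1$, then $p_{j+m}=U_m\,p_j$. Cutting at the zeros therefore
gives $p_k=\prod_i U_{m_i}$, with $\sum_i m_i=k$. Thus $p_k(1)=\prod_i(m_i+1)>0$, and by
lemma \ref{lem:cheb},
\[
|p_k(t)|\le\frac{p_k(1)}{\prod_i(1+cm_i)}\le\frac{p_k(1)}{1+ck}. \qedhere
\]
\end{proof}

The convergence theorem now follows just as it does for the ordinary power iteration.

\begin{theorem}\label{thm:conv}
Under assumption \ref{assume}, algorithm \ref{alg:dymo} is well defined, every parameter
it produces satisfies $0\le\beta_k<\lambda_1^2/4$, and every iterate satisfies
\begin{align}\label{eqn:thm}
\tan\theta_k\le\frac{\tan\theta_0}{1+ck}, \qquad
|\nu_k-\lambda_1|\le2|\lambda_1|\sin^2\theta_k, \qquad
d_k\le2|\lambda_1|\sin\theta_k.
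\end{align}
Either the algorithm stops with $(\nu_k,x_k)=(\lambda_1,\pm\phi_1)$, or else
$\nu_k\to\lambda_1$, $d_k\to0$, and $x_k\to\phi_1$ up to sign.
\end{theorem}

\begin{proof}
We have $\beta_0=\beta_1=0$. For $k\ge2$, the parameter $\beta_k$ is formed only if
$d_k>0$, and then
\[
0\le4\beta_k\le\nu_k^2=\nr{Ax_k}^2-d_k^2<\lambda_1^2 .
\]
So lemma \ref{lem:vertex} applies whenever a vector $u_k$ is formed. By \eqref{eqn:poly}
and $a_1p_k(1)\neq0$, this vector has a nonzero $\phi_1$ component. Hence $h_k>0$, the
iterate $x_k$ is defined, and
\begin{align}\label{eqn:tan}
\tan^2\theta_k=\sum_{l=2}^n\frac{a_l^2}{a_1^2}
\left(\frac{p_k(\lambda_l/\lambda_1)}{p_k(1)}\right)^2
\le\frac{\tan^2\theta_0}{(1+ck)^2}.
\end{align}
The symmetric matrix $B=A-\lambda_1I$ annihilates $\phi_1$ and has norm at most
$2|\lambda_1|$. Since $\nu_k-\lambda_1=(Bx_k,x_k)$ and $d_k\le\nr{Bx_k}$, the other two
bounds in \eqref{eqn:thm} follow. This proves convergence if the algorithm does not
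stop. If it stops, then $x_k$ is a unit eigenvector that is not orthogonal to $\phi_1$,
so it equals $\pm\phi_1$.
\end{proof}

\begin{remark}
Suppose instead that $\lambda_1=\cdots=\lambda_m$ and $|\lambda_{m+1}|<|\lambda_1|$, and
that $x_0$ has a nonzero projection on the dominant eigenspace. Choosing $\phi_1$ along
this projection makes $a_2=\cdots=a_m=0$, and the proof applies with
$r=|\lambda_{m+1}/\lambda_1|$. The theorem also covers the shifted inverse iteration
\cite[algorithm 5.2]{APZ24}, whenever $(A-\sigma I)^{-1}$ and $x_0$ satisfy assumption
\ref{assume}.
\end{remark}

\subsection{The expansion in augmented eigenvectors}\label{subsec:expansion}

The remaining assertion of \cite[theorem 3.1]{APZ24} is an algebraic identity, displayed
in \cite[lemma 3.3]{APZ24}. It played no part above. We derive it from the same one-step
relation that is used in \cite{APZ24}, and shorten the bookkeeping by indexing the terms
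with subsets.

Let $\mu_l^{(j)}$ be a root of largest magnitude of $\mu^2-\lambda_l\mu+\beta_j=0$, so
that $\mu_l^{(0)}=\lambda_l$, and put
\[
A^{(j)}=\begin{pmatrix}A&-\beta_jI\\ I&0\end{pmatrix}, \qquad
\psi_l^{(j)}=\begin{pmatrix}\mu_l^{(j)}\phi_l\\ \phi_l\end{pmatrix}, \qquad
\delta_{l,i,j}=\mu_l^{(i)}-\mu_l^{(j)}.
\]
Given $S\subseteq\{1,\ldots,j\}$, let $S^c$ be its complement in $\{1,\ldots,j\}$. For
$0\le i\le j$, write $s(i)=0$ if $i\in S$, and $s(i)=i$ otherwise.

\begin{prop}\label{prop:expansion}
Let $A$ be diagonalizable with eigenpairs $(\lambda_l,\phi_l)$, let
$x_0=\sum_la_l\phi_l$, and let $\beta_0=0$. For any $\beta_1,\ldots,\beta_j$,
\begin{align}\label{eqn:expansion}
A^{(j)}\cdots A^{(0)}\begin{pmatrix}x_0\\0\end{pmatrix}
=\sum_{S\subseteq\{1,\ldots,j\}}\ \sum_{l=1}^n a_l
\Bigg(\prod_{i\in S}\delta_{l,s(i-1),i}\Bigg)
\Bigg(\prod_{i\in S^c}\mu_l^{(i)}\Bigg)\psi_l^{(s(j))}.
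\end{align}
\end{prop}

To recover the form given in \cite{APZ24}, take the factor
$a_1\prod_{i\in S^c}\mu_1^{(i)}$ out of the inner sum. It is nonzero under assumption
\ref{assume}, as $|\mu_1^{(i)}|\ge|\lambda_1|/2$. The three lines displayed there
correspond to $S=\emptyset$, to the nonempty sets that omit $j$, and to the sets that
contain $j$. The $\mathcal P^i$ notation used there collects the terms with $|S|=i$.

\begin{proof}
For $j=0$, both sides equal $\sum_la_l\psi_l^{(0)}$. The quadratic equation for
$\mu_l^{(i)}$ gives
\[
A^{(i)}\psi_l^{(m)}=\mu_l^{(i)}\psi_l^{(i)}+\delta_{l,m,i}\,\psi_l^{(0)}
\]
for all $i$ and $m$. Apply this for $i=1,\ldots,j$ in turn, and let $S$ record the steps
at which the second term is chosen.
\end{proof}

\subsection{Acceleration near the optimal parameter}\label{subsec:accel}

The statement of \cite[theorem 3.1]{APZ24} contains no rate, and its proof is now
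complete. The bound \eqref{eqn:main} is a worst-case guarantee. Its order cannot be
improved using only $b_j\in[0,1]$, because $|U_k(0)|/U_k(1)=1/(k+1)$ for even $k$.
The much faster convergence seen in practice is explained heuristically in
\cite[remarks 3.5 and 3.6]{APZ24} by the parameters settling near $\lambda_2^2/4$.
The next result shows that such behavior does imply acceleration.

\begin{prop}\label{prop:accel}
Let assumption \ref{assume} hold, and let $0<\eps<1-r^2$. Suppose that algorithm
\ref{alg:dymo} does not stop, and that $|\beta_k-\lambda_2^2/4|\le\eps\lambda_1^2/4$ for
all large $k$. Then
\begin{align}\label{eqn:accel}
\limsup_{k\to\infty}\,(\tan\theta_k)^{1/k}\le\frac{r+\sqrt\eps}{1+\sqrt{1-r^2-\eps}}.
\end{align}
\end{prop}

As $\eps\to0$, the right side tends to the optimal static rate $r/(1+\sqrt{1-r^2})$.
For $r>0$ and small $\eps$ it is therefore below the rate $r$ of the power iteration.
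We do not prove that algorithm \ref{alg:dymo} satisfies the hypothesis on $\beta_k$.

\begin{proof}
The hypothesis says that $|b_k-r^2|\le\eps$ for large $k$. Fix $t\in[-r,r]$, and let
$z=t+\mathrm{i}\sqrt{r^2-t^2}$, so that $|z|=r$. With $w_k=p_k(t)-zp_{k-1}(t)$, recurrence
\eqref{eqn:rec} becomes
\[
w_{k+1}=\bar z\,w_k+(r^2-b_k)\,p_{k-1}(t), \qquad p_k(t)=z\,p_{k-1}(t)+w_k.
\]
Hence $N_k=|w_k|+\sqrt\eps\,|p_{k-1}(t)|$ satisfies $N_{k+1}\le(r+\sqrt\eps)N_k$ for
large $k$, and so $\limsup|p_k(t)|^{1/k}\le r+\sqrt\eps$.

The ratios $g_k=p_{k+1}(1)/p_k(1)$ satisfy $g_0=2$ and $g_k=2-b_k/g_{k-1}$. They stay in
$[1,2]$, because $0\le b_k\le1$. Their lower limit $g\ge1$ satisfies
$g\ge2-(r^2+\eps)/g$, or equivalently $(g-1)^2\ge1-r^2-\eps$. Consequently
$\liminf p_k(1)^{1/k}\ge g\ge1+\sqrt{1-r^2-\eps}$. Inserting the two estimates in the
equality in \eqref{eqn:tan} gives \eqref{eqn:accel}.
\end{proof}

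\section{Conclusion}\label{sec:conc}

Before normalization, a momentum iteration with parameters in $[0,\lambda_1^2/4]$ is an
average of restarted Chebyshev iterations. Under assumption \ref{assume}, this reduces
the convergence theorem of \cite{APZ24} to a single Chebyshev inequality, and supplies
an explicit error bound. The same argument applies to any other rule that chooses
$\beta_k\in[0,\nu_k^2/4]$, so the estimate $r_k$ can be redesigned freely within $[0,1]$
without losing convergence. We leave open the question of when the particular rule in
algorithm \ref{alg:dymo} keeps $\beta_k$ close to the optimal value.

\end{document}
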